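# Wasserstein Discriminant Analysis Overfits by Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein discriminant analysis (WDA) selects a $p$-dimensional projection by maximizing a ratio of between-class to within-class entropic transport costs. We determine how this criterion overfits when the data contain Gaussian noise and the ratio of dimension to sample size tends to $\gamma\in(0,1)$. For a large regularization parameter $\lambda$, any projection fixed in advance has objective value $O(\lambda)$, but the maximum has order $(\lambda/\log\lambda)^{1/(1-\gamma)}$. We find the leading constant, which contains the optimal sphere packing density of $\mathbb R^p$. Every maximizer collapses each class into tiny clusters whose centers form an asymptotically densest packing. The objective also has exponentially many local maxima, including some arbitrarily close to any prescribed subspace. For two well-separated Gaussian classes, we obtain the optimal value and the retained signal in closed form.

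## 1 Introduction

A supervised linear dimensionality reduction method can fit noise once the dimension $d$ is comparable to the number $n$ of data points. For Fisher linear discriminant analysis (LDA) the effect is well understood. If $d/n\to\gamma<1$, the optimal ratio stays bounded and a known fraction of the signal is lost [19]. If $d>n$, each class can be projected onto a single point, which is called data piling [1].

Wasserstein discriminant analysis (WDA) [10] replaces the dispersions of LDA by regularized Wasserstein distances. Its parameter $\lambda$ controls how local they are. In their study of the algorithm WDA-nepv, Roh, Bai and Li [18] observe that the objective has many local maxima. They also report that, on their two highest-dimensional datasets, larger objective values came with worse classification. This raises a question about the criterion itself: *what does a maximizer of WDA do to noisy high-dimensional data?*

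**Related work.** Algorithms for WDA are developed in [10, 14, 18]. Flamary et al. [10] remark that the within-class term favors tight clustering, and Mordant [16] relates entropic self-transport to Gaussian mixture estimation. We know of no analysis of the WDA optimum when $d$ and $n$ are proportional.

The closest results concern the distributions that arise as projections of a Gaussian cloud [8, 3, 15]. Montanari and Zhou [15] prove that such limits have information dimension at least $p(1-\gamma)$, so exact piling is impossible when $\gamma<1$. Their outer bound in relative entropy contains unspecified constants. Their second moment inner bounds require control of the $\chi^2$ divergence from the Gaussian, and do not reach the nearly discrete distributions that matter here. A recent preprint [17] gives a variational formula for the free energy of the spherical perceptron with a fixed bounded potential. We need explicit matching bounds in a singular limit, for every $p$ and for data with arbitrary signal.

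Several of our tools are borrowed. Boosting a weak second moment bound by concentration goes back to Frieze [11]. Counting pairs of solutions to isolate them is familiar from the symmetric perceptron [2] and the overlap gap property [12]. Directions in which Gaussian-like data are nearly periodic are planted in continuous learning with errors [4]. Here they occur spontaneously.

**Contributions.** Letting $n\to\infty$ and then $\lambda\to\infty$, we prove the following.

- The maximum of the WDA objective has order $(\lambda/\log\lambda)^{1/(1-\gamma)}$. We determine its leading constant, which involves the sphere packing density of $\mathbb R^p$.
- Every maximizer piles each class onto sites at spacing of order $s=\sqrt{\log\lambda/\lambda}$, in clusters of width $O(s^{1/(1-\gamma)})$. Locally, the sites are almost equally occupied and have almost the largest possible packing density.
- There are exponentially many local maxima. Near any prescribed subspace, even one containing only noise, there is a local maximum whose value exceeds that of the true discriminative subspace by a power of $\lambda$.

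These results concern the objective. We make no claim about which maximum a particular algorithm finds.

**Paper outline.** Section 2 sets up the model. Section 3 gives deterministic estimates for the two dispersions. Section 4 counts projections with small within-class dispersion. Section 5 proves the main theorem, Section 6 treats two Gaussian classes, and Section 7 concludes.

**Notation.** $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. $\mathbb O$ is the set of $P\in\mathbb R^{d\times p}$ with $P^TP=I_p$, and $\nu$ is its invariant probability measure. For $S\subset\mathbb O$, $S^\tau$ is its closed Frobenius $\tau$-neighborhood in $\mathbb O$. The sine of the largest principal angle is $\operatorname{dist}(P,Q)=\|(I-PP^T)Q\|$. A set is *$s$-separated* if its distinct points are at distance at least $s$. The density of $\mathcal N(0,w^2I_p)$ is $\varphi_w$. The letters $K$ and $c$ denote positive constants, independent of $n$ and $\lambda$, that may change between occurrences. As an index, $c$ labels a class.

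**Acronyms.** Linear discriminant analysis (LDA); optimal transport (OT); Wasserstein discriminant analysis (WDA).

## 2 Wasserstein Discriminant Analysis in High Dimension

**Regularized Wasserstein distance.** Let $Y,Y'\in\mathbb R^{p\times m}$ have columns $y_i,y_j'$, and let $h$ denote Shannon entropy. The OT matrix $T$ minimizes $\lambda\sum T_{ij}|y_i-y'_j|^2-h(T)$ over nonnegative matrices with row and column sums $1/m$. Put
$$W_\lambda(Y,Y')=\sum_{ij}T_{ij}|y_i-y'_j|^2.$$
The minimal cost without the entropy term is $W(Y,Y')$, so $\sqrt W$ is the 2-Wasserstein metric.

The OT matrix is unique and has the form $T_{ij}=u_ie^{-\lambda|y_i-y_j'|^2}v_j$ with $u,v>0$ [7, Lemma 2]. If $Y=Y'$, symmetry lets us take
$$T_{ij}=u_iu_je^{-\lambda|y_i-y_j|^2}.\tag{1}$$
In that case $T$ is positive semidefinite.

**Data setup.** There are $C\ge2$ classes of $m$ points each. Write $n=Cm$ and $X=[X^1,\dots,X^C]=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. WDA maximizes over $P\in\mathbb O$ the ratio
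$$f(P)=\frac{B_\lambda(P)}{V_\lambda(P)},\qquad B_\lambda(P)=\sum_{c<c'}W_\lambda(P^TX^c,P^TX^{c'}),\qquad V_\lambda(P)=\sum_cW_\lambda(P^TX^c,P^TX^c).$$
Define $B(P)$ in the same way as $B_\lambda(P)$, with $W$ in place of $W_\lambda$.

**Assumption 1.** *The integers $p$ and $C$ are fixed, and $d/n\to\gamma\in(0,1)$. The data are $X=A+\sigma G$, where $\sigma>0$ is fixed, $G$ has independent standard normal entries, $A$ is independent of $G$, and $\|A\|\le K\sqrt n$ with probability tending to one.*

This includes finite Gaussian mixtures with bounded means and with covariance eigenvalues bounded above and away from zero.

**Order of limits.** An event holds *eventually* if there is $\lambda_0$ such that, for each fixed $\lambda\ge\lambda_0$, its probability tends to one as $n\to\infty$. Likewise, $o(1)$ means that $\lim_{\lambda\to\infty}\limsup_{n\to\infty}$ of the absolute value is zero. A factor depending on $\lambda$ but not on $n$ is therefore $e^{o(n)}$. All estimates are uniform over deterministic matrices, sets and functions that satisfy the stated bounds.

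**Packing constant and scales.** Let $\operatorname{pack}(L)$ be the largest size of a 1-separated subset of $[0,L)^p$, and put
$$\delta_p=\lim_{L\to\infty}\operatorname{pack}(L)/L^p.$$
This is the optimal sphere packing density divided by the volume of a ball of radius $1/2$. The known values are $\delta_1=1$, $\delta_2=2/\sqrt3$, $\delta_3=\sqrt2$, $\delta_8=16$ and $\delta_{24}=2^{24}$ [13, 20, 6]. Define
$$s_\lambda^2=\frac{\gamma}{1-\gamma}\frac{\log\lambda}{\lambda},\qquad 
\Lambda_\lambda=\frac1{2Cp(1-\gamma)}\left(\frac{2\pi e\,\delta_p^{2/p}}{\gamma^\gamma s_\lambda^2}\right)^{1/(1-\gamma)},\tag{2}$$
$$q=\frac{p(n-d)}2,\qquad D(X)=\det(XX^T/n)^{1/(n-d)},\qquad \|\Phi\|_q=\Big(\int_{\mathbb O}\Phi^q\,d\nu\Big)^{1/q}.$$

**Elementary bounds.** We use three standard facts.

(F1) There is $b$ such that, for each $\sigma'\in[\sigma/2,\sigma]$, the singular values of $A+\sigma'G$ lie in $[\sqrt n/b,b\sqrt n]$ with probability tending to one. The upper bound follows from $\|G\|\le3\sqrt n$. For a fixed unit vector $u$, the event $|u^T(A+\sigma'G)|\le2t\sqrt n$ has probability at most $(Kt)^n$. A union bound over a net of size $(K/t)^d$ gives the lower bound for small $t$.

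(F2) By a covering argument, a Frobenius ball of radius $r$ in $\mathbb O$ has measure at least $(1+2\sqrt p/r)^{-dp}$. So a nonnegative $K$-Lipschitz function with maximum at least $c$ has $\|\cdot\|_q$ bounded away from zero.

(F3) Let $\hat\xi$ be the difference of the first two sample class means. Jensen's inequality gives $B(P)\ge|P^T\hat\xi|^2$. The noise in $\hat\xi$ has covariance $(2\sigma^2/m)I_d$, so $|\hat\xi|\ge c$ with probability tending to one.

When $\|X\|=O(\sqrt n)$, the function $B$ is bounded and Lipschitz in $P^TX/\sqrt n$, by the triangle inequality for $\sqrt W$. Hence $D(X)$ and $\|B\|_q$ are bounded above and away from zero, with probability tending to one.

We also use Gaussian concentration: an $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2\ell^2}$.

## 3 Within-Class and Between-Class Dispersions

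We first show that tight, separated clusters have small self-transport cost. We then prove a converse with the same leading constant, and finally remove the regularization from the numerator.

**Lemma 1.** *Let $\lambda\ge1$, $\lambda s^2\ge1$ and $0<\eta\le1/8$. Let $\mathcal Z\subset\mathbb R^p$ be $s$-separated. Suppose $y_i=z_i+e_i$ with $z_i\in\mathcal Z$ and $|e_i|\le\eta s$ for all $i$ in an index set $I$. Then*
$$W_\lambda(Y,Y)\le\frac2m\sum_{i\in I}|e_i|^2+Ks^2e^{-(1-4\eta)\lambda s^2}+\frac{2|I^c|}{m}+Ke^{-\lambda/2}.$$

*Proof.* Write $u(J)=\sum_{i\in J}u_i$. If the points indexed by $J$ have diameter at most $t$, then (1) gives
$$u(J)^2\le e^{\lambda t^2}|J|/m.\tag{3}$$

Set $e_i=0$ outside $I$. Since $T$ is positive semidefinite, pairs assigned to the same site contribute at most $\sum T_{ij}|e_i-e_j|^2\le\frac2m\sum|e_i|^2$.

Let $J_z=\{i\in I:z_i=z\}$. By (3), two sites $z,z'$ at distance $t\ge s$ contribute at most
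$$(t+2\eta s)^2e^{-\lambda(t-2\eta s)^2}u(J_z)u(J_{z'})\le t^2e^{-(1-4\eta)\lambda t^2}\,\frac{|J_z|+|J_{z'}|}{m}.$$
At most $(2k+1)^p$ sites lie within $ks$ of a given site. Summing gives the second term.

Pairs at distance at most 1 with an index outside $I$ contribute at most $2|I^c|/m$. Pairs at distance greater than 1 contribute at most
$$4e^{-\lambda/2}\sum_{ij}u_iu_je^{-\lambda|y_i-y_j|^2/4}.$$
Grouping the points into cubes of diameter $\lambda^{-1/2}$ and using (3) as before bounds this last sum by $K$. ∎

**Lemma 2.** *There is an absolute constant $\beta_0>0$ with the following property. Suppose $\lambda W_\lambda(Y,Y)\le\beta\kappa^2$, where $0<\beta\le\beta_0$ and $0<\kappa\le1/2$. Then there are a $\lambda^{-1/2}(\sqrt{\log(1/\beta)}-1)$-separated set $\mathcal Z$, an index set $I$ with $|I^c|\le2\kappa m$, and sites $z_i\in\mathcal Z$ for $i\in I$, such that $|y_i-z_i|\le5\sqrt{\beta/\lambda}$ and*
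$$W_\lambda(Y,Y)\ge(1-\kappa-19\beta)\,\frac2m\sum_{i\in I}|y_i-z_i|^2.$$

*Proof.* Rescale so that $\lambda=1$. The matrix $\pi=mT$ is doubly stochastic. Call $i$ *good* if $\sum_j\pi_{ij}|y_i-y_j|^2\le\beta$. At most $\kappa^2m$ indices are bad.

Put $\rho=\sqrt{2\beta}$ and $N_i=\{k:|y_k-y_i|\le\rho\}$. For good $i$, Markov's inequality gives
$$mu_i\,u(N_i)\ge\sum_{k\in N_i}\pi_{ik}\ge\tfrac12.$$
Let $i,j$ be good, with $u_i\ge u_j$ and $t=|y_i-y_j|>\rho$. Keeping only the transport from $i$ to $N_j$ yields
$$\beta\ge(t-\rho)^2e^{-(t+\rho)^2}mu_i\,u(N_j)\ge\tfrac12(t-\rho)^2e^{-(t+\rho)^2}.$$
The right side is log-concave in $t$. For small $\beta$ it exceeds $\beta$ both at $t=3\rho$ and at $t=t_0:=\sqrt{\log(1/\beta)}$. So no distance between good points lies in $[3\rho,t_0]$.

The good points therefore form clusters $J$ of diameter less than $3\rho$, at mutual distance greater than $t_0$. Take as sites their $u$-weighted means $z_J$, which are $(t_0-1)$-separated.

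Let $I$ consist of the good indices whose row of $\pi$ gives mass at most $\kappa$ to bad indices. The column sums of $\pi$ show that $|I^c|\le(\kappa^2+\kappa)m$. For $i\in I\cap J$, the other clusters receive mass at most $\beta$, so $mu_i\,u(J)\ge1-\kappa-\beta$. Thus
$$\sum_{i,j\in J}T_{ij}|y_i-y_j|^2\ge2e^{-18\beta}u(J)\sum_{i\in J}u_i|y_i-z_J|^2\ge(1-\kappa-19\beta)\frac2m\sum_{i\in I\cap J}|y_i-z_J|^2.$$
Summing over the clusters completes the proof. ∎

**Lemma 3.** *If $\|Y\|_F^2+\|Y'\|_F^2=O(m)$ and $\lambda\ge2$, then $0\le W_\lambda(Y,Y')-W(Y,Y')\le K\log\lambda/\lambda$.*

*Proof.* This is the block approximation of [5]. Partition $\mathbb R^p$ into cubes of side $1/\lambda$. Take an optimal unregularized plan, and spread its mass on each pair of cubes uniformly over the corresponding index pairs. The resulting plan $T'$ is feasible and has cost at most $(\sqrt W+2\sqrt p/\lambda)^2$.

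The quantity $2\log m-h(T')$ is the mutual information between the two cubes. It is at most the entropy of the first cube, which is at most $p\log\lambda+K$ by the second moment bound. Now compare the OT matrix $T$ with $T'$ and use $h(T)\le2\log m$. ∎

## 4 Projections with Small Within-Class Dispersion

**Proof outline.** A heuristic explains the scales in (2). There are about $w^{-dp}$ projections distinguishable at resolution $w$. Each places all points within $w$ of a given packing of spacing $s$ with probability about $(w/s)^{np}$. The smallest attainable width should thus be $w\asymp s^{1/(1-\gamma)}$. Transport between clusters costs about $s^2e^{-\lambda s^2}$, which drops below $w^2$ when $s$ passes $s_\lambda$. This section makes the count exact.

### 4.1 A Volume Identity

We condition on most of the noise. For small $\tau>0$, write $X=X_0+\tau G$ with a new standard Gaussian matrix $G$, where $X_0=A+\sqrt{\sigma^2-\tau^2}\,G_0$ is independent of $G$. By (F1), we may treat $X_0$ as deterministic with singular values in $[\sqrt n/b,b\sqrt n]$.

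Whenever $\|X-X_0\|=O(\tau\sqrt n)$, the singular values of $X$ lie in $[\sqrt n/2b,2b\sqrt n]$ and $D(X)=(1+O(\tau))D(X_0)$. Generic constants $K,c$ may depend on $\tau$, but the constants in $O(\tau)$ and $O(\eta)$ do not.

Let $\mu$ be the law of a $d\times p$ matrix $P$ with independent $\mathcal N(0,1/d)$ entries. In the polar decomposition $P=UM$, the factor $U$ has law $\nu$ and is independent of $M$. Moreover, $\|M-I\|\le d^{-1/4}$ with probability tending to one. Put
$$S[r]=\{UM:\ U\in S,\ M=M^T,\ \|M-I\|\le r\}.$$
On $\mathbb O[r]$, the density of $\mu$ is $(d/2\pi e)^{dp/2}e^{O(rn)}$.

For $Z=[z_1,\dots,z_n]$, let $F(P,Z)=\prod_i\varphi_w(P^Tx_i-z_i)$. Let $\Pi$ be the orthogonal projector onto the row space of $X$, and let $\Pi^\perp=I-\Pi$. A Gaussian integration gives
$$\int_{\mathbb R^{d\times p}}F(P,Z)\,dP=(2\pi w^2)^{-q}\det(XX^T)^{-p/2}\,e^{-\|Z\Pi^\perp\|_F^2/2w^2}.\tag{4}$$

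Given a level $R\asymp1/\Lambda_\lambda$, we always define $w$ by $R=2Cp(1-\gamma)w^2$. Then $w\asymp s_\lambda^{1/(1-\gamma)}$ and $R=(1+o(1))\,4qw^2/m$. With $\varrho_\lambda=\delta_ps_\lambda^{-p}$, definition (2) amounts to
$$\varrho_\lambda^{-n}\Big(\frac d{2\pi e}\Big)^{dp/2}(2\pi ew^2)^{-q}\det(XX^T)^{-p/2}=e^{o(n)}\big(\Lambda_\lambda D(X)R\big)^{-q}.\tag{5}$$

### 4.2 Excluding Projections by the First Moment

**Sites and blocks.** Fix $K_*>0$ and $L\ge1$, and suppose $V_\lambda(P)\le K_*/\Lambda_\lambda$. Apply Lemma 2 to each class, with $\kappa=(\log\lambda)^{-2}$ and $\beta=K_*\lambda/(\kappa^2\Lambda_\lambda)$. Note that $\log(1/\beta)=(1+o(1))\lambda s_\lambda^2$.

Remove the $O(n/\lambda^2)$ indices with $|P^Tx_i|>\lambda$, discard unused sites, and round the remaining sites to $e^{-\lambda}\mathbb Z^p$. We obtain an index set $I$ and sites $z_i$ with
$$|I^c|=o(n/\log\lambda),\qquad\frac2m\sum_{i\in I}|P^Tx_i-z_i|^2\le V_\lambda(P)+o(1/\Lambda_\lambda).\tag{6}$$
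The sites of each class are $s$-separated, where $s=(1-o(1))s_\lambda$.

Tile $\mathbb R^p$ by half-open cubes of side $Ls_\lambda$. A *block* $\mathcal B$ consists of the indices in $I$ from one class whose sites lie in one cube. Let $h(\mathcal B)$ be the entropy of the empirical distribution of these sites. The *packing defect* of $P$ is
$$\operatorname{def}(P)=\frac1q\sum_{\mathcal B}|\mathcal B|\,\big(\log(\delta_pL^p)-h(\mathcal B)\big).\tag{7}$$
For large $\lambda$, a block occupies at most $\operatorname{pack}(L+1)$ sites. Each bracket in (7) is therefore at least $-\varepsilon_L$, where $\varepsilon_L\to0$ as $L\to\infty$.

**Proposition 1.** *Let $S\subset\mathbb O$ and $R\in[c/\Lambda_\lambda,K_*/\Lambda_\lambda]$ be deterministic. Eventually, every $P_0\in S$ with $V_\lambda(P_0)\le R$ satisfies*
$$e^{\operatorname{def}(P_0)}\le(1+o(1))\,\Lambda_\lambda D(X)R\;\nu(S^\tau)^{1/q}.$$

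*Proof.* Take such a $P_0$. Give each site $z$ its relative frequency $\omega_z$ within its block, rounded up to a multiple of $1/\lambda$. For each class define
$$g(y)=\lambda^{-1}+(Ls_\lambda)^p\sum_z\omega_z\varphi_w(y-z),\tag{8}$$
and let $g_i$ be the function for the class of $i$. These functions belong to a finite deterministic family that does not depend on $n$.

The weights in each cube sum to at most $1+o(1)$. So for a fixed member $g$ of the family and $P\in\mathbb O[1/2]$, an upper Riemann sum for a Gaussian density gives $\mathbb E\,g(P^Tx_i)\le1+o(1)$. Independence, Markov's inequality and a union bound show that eventually
$$\int_{S^\tau[1/2]}\prod_ig_i(P^Tx_i)\,d\mu(P)\le e^{o(n)}\nu(S^\tau)\tag{9}$$
for every choice of the $C$ functions.

We now bound the integral from below. Put $z_i=P_0^Tx_i$ for $i\notin I$, and for these indices use $g_i\ge\lambda^{-1}(2\pi w^2)^{p/2}\varphi_w(\cdot-z_i)$. By (6) and (7),
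$$\prod_ig_i(P^Tx_i)\ge e^{o(n)}\varrho_\lambda^{-n}e^{q\operatorname{def}(P_0)}F(P,Z).$$
Also by (6),
$$F(P_0+H,Z)\ge(2\pi w^2)^{-np/2}e^{-(1+o(1))q}\,e^{-\|H^TX\|_F^2/2w^2}\,e^{\ell(H)}$$
for a linear function $\ell$.

Under the Gaussian measure proportional to $e^{-\|H^TX\|_F^2/2w^2}$, the mean of $\|H\|_F^2$ is $pw^2\operatorname{tr}(XX^T)^{-1}=O(w^2)$. Half of its mass thus lies in a ball $\|H\|_F\le Kw$. On this ball $e^{\ell}$ has mean at least 1, by symmetry, and $P_0+H\in S^\tau[Kw]$. Identity (5) gives
$$\int_{\|P-P_0\|_F\le Kw}\prod_ig_i(P^Tx_i)\,d\mu(P)\ge e^{o(n)}\left(\frac{e^{\operatorname{def}(P_0)}}{\Lambda_\lambda D(X)R}\right)^q.\tag{10}$$
Comparing (9) and (10) proves the claim. ∎

### 4.3 Pairs of Projections

For $P=UM$ and $Q$ in $\mathbb O[1/2]$, put $Q_\perp=(I-UU^T)Q$, with singular values $\theta_1\le\dots\le\theta_p$. Conditionally on $P^Tx_i$, the vector $Q^Tx_i$ is Gaussian with covariance $\tau^2Q_\perp^TQ_\perp$. Define
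$$t_k=\max(w,\theta_k),\qquad\Theta=\prod_{k=1}^pt_k^{-\gamma}.$$

Call an $L\mathbb Z^p$-periodic set *generic* if no $p+1$ of its points in $[0,L)^p$ lie on an affine hyperplane. Genericity suppresses correlations between projections that share some, but not all, of their directions.

**Lemma 4.** *Let $s\asymp s_\lambda$ and $w\asymp s^{1/(1-\gamma)}$. Let $\mathcal Z$ be $s$-separated, and suppose $0\le g\le1+Ks^p\sum_{z\in\mathcal Z}\varphi_w(\cdot-z)$. Write $\bar g=\mathbb E[g(Q^Tx_i)\mid P^Tx_i]$. For large $\lambda$ and then large $n$, the following statements hold.*

*(a) $\int_{\mathbb O[1/2]}\Theta^n\,d\mu(Q)\le K^n$.*

*(b) If some $\theta_k$ lies in $[\sqrt{ws},\sqrt s]$, then $\bar g\le o(1)\,\Theta$.*

*(c) Suppose $\mathcal Z=s\mathcal Z_0$ for a fixed generic $L\mathbb Z^p$-periodic set $\mathcal Z_0$. If $\theta_1<\sqrt{ws}$ and $\theta_p>\sqrt s$, then $\bar g\le(K/L)\Theta$, with $K$ independent of $L$.*

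*Proof.* (a) Since $t_k\in[w,2]$, we have $\Theta^n\le e^{o(n)}\det(Q_\perp^TQ_\perp)^{-a/2}$ with $a=d-2p$. By Bartlett's decomposition, the determinant is a product of independent variables $\chi^2_k/d$, for $k=a+1,\dots,a+p$. Each satisfies
$$\mathbb E(\chi_k^2/d)^{-a/2}=(d/2)^{a/2}\,\frac{\Gamma((k-a)/2)}{\Gamma(k/2)}\le K^d.$$

(b) We have $\bar g\le1+Ks^p\sum_z\psi(z)$, where $\psi$ is a Gaussian density with principal standard deviations $(w^2+\tau^2\theta_k^2)^{1/2}\asymp t_k$. Tile space by boxes with sides $t_k$ along the principal axes. If each box contains at most $N_0$ sites, then $\sum_z\psi(z)\le KN_0/\prod t_k$. Separation gives $N_0\le K\prod\max(1,t_k/s)$. Hence
$$\bar g\le K\prod_k\max(1,s/t_k)=K\Theta\prod_k\zeta(t_k),\qquad\zeta(t)=t^\gamma\max(1,s/t).\tag{11}$$
The function $\zeta$ decreases up to $s$ and increases afterwards, and $\zeta(w)\le K$. So $\zeta\le K$ on $[w,2]$ and $\zeta=o(1)$ on $[\sqrt{ws},\sqrt s]$.

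(c) Here $t_1/s\to0$, so genericity implies that a box contains at most $p$ sites from any one period cell. A box meets at most $K\prod\max(1,t_k/Ls)$ cells. Since $t_p\ge Ls$, the bound on $N_0$ improves by a factor $K/L$. The additive term 1 is $o(\Theta)$. This proves (c). ∎

**Proposition 2.** *For each $K_*$, eventually there are no $P_0,Q_0\in\mathbb O$ with $V_\lambda(P_0),V_\lambda(Q_0)\le K_*/\Lambda_\lambda$ and $\operatorname{dist}(P_0,Q_0)=s_\lambda$.*

*Proof.* Take $L=1$ and $R=K_*/\Lambda_\lambda$. For two choices $(g_i),(g_i')$ of the functions (8), integrate $\prod_ig_i(P^Tx_i)g'_i(Q^Tx_i)$ against $\mu\otimes\mu$ over pairs in $\mathbb O[1/2]$ with $\theta_p\in[s_\lambda/2,2s_\lambda]$. By Lemma 4(a,b), the expectation is $o(1)^n$. Eventually the integral is therefore $o(1)^n$ for all choices.

A pair $P_0,Q_0$ as in the statement would make one of these integrals at least $K^{-n}$. This follows by applying (10) twice, since $w=o(s_\lambda)$ and the defect is bounded below. ∎

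### 4.4 Constructing Projections by the Second Moment

**Proposition 3.** *For each $\varepsilon\in(0,1)$ there is $\tau_0>0$ such that the following holds for $0<\tau\le\tau_0$ and $v_0>0$. Let $S\subset\mathbb O$ be deterministic and closed, with $v:=\nu(S)^{1/q}\ge v_0$. Eventually some $U\in S^\tau$ satisfies*
$$V_\lambda(U)\le\frac{1+\varepsilon}{\Lambda_\lambda D(X_0)\,v}.$$

*Proof.* We choose $\eta\le1/10$ and $\tau$ small, then $L$ large, and then $\lambda$ large.

*Step 1: the sites.* Take a largest 1-separated subset of $[1,L-2)^p$. Dilate it slightly, perturb it generically, and repeat it with period $L$. For large $L$ this gives a generic 1-separated set $\mathcal Z_0$ with density in $[(1-\eta)\delta_p,\delta_p]$. Put
$$s=(1+4\eta)s_\lambda,\qquad\mathcal Z=s\mathcal Z_0,\qquad R=\frac{1+\varepsilon/2}{\Lambda_\lambda D(X_0)v}.$$
The density of $\mathcal Z$ is $\varrho=(1+O(\eta))\varrho_\lambda$.

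The function $g=\varrho^{-1}\sum_{z\in\mathcal Z}\varphi_w(\cdot-z)$ has period $Ls$, mean 1, and Fourier coefficients of modulus at most 1. Its Fourier series shows that
$$|\mathbb E\,g(y)-1|\le\epsilon_s:=e^{-c/s}\quad\text{for every Gaussian }y\text{ with covariance}\succeq\tau^2sI.\tag{12}$$

Let $\mathcal E$ be the set of $p\times n$ matrices $E$ with $\|E\|_F^2\le2(1+\eta)qw^2$ whose columns have length at most $\eta s/4$. For constants $K_0,K_1$ chosen below, call $(P,Z)$ *typical* if:

- (T1) $\|X-X_0\|\le K_0\tau\sqrt n$ and $\|P^TX-Z\|_F\le K_0w\sqrt n$;
- (T2) $\|Z\Pi^\perp\|_F^2\ge2(1-\eta)qw^2$, and $Z\Pi^\perp$ is within Frobenius distance $K_1w^2\sqrt n$ of $\mathcal E$.

With $\tilde S=S[d^{-1/4}]$, define
$$N=\varrho^{-n}\sum_{Z\in\mathcal Z^n}\int_{\tilde S}F(P,Z)\,\mathbf 1\{(P,Z)\text{ is typical}\}\,d\mu(P).$$
Without the indicator, $N$ would be the integral of $\prod_ig(P^Tx_i)$.

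*Step 2: the first moment.* Fix $P=UM\in\tilde S$, and give $(X,Z)$ the probability law proportional to $F(P,Z)\,\mathbb P(dX)$. We claim that $(P,Z)$ is typical with probability at least $1/2$ under this law.

The matrix $(I-UU^T)G$ keeps its distribution and is independent of the pairs $(P^Tx_i,z_i)$, which are mutually independent. Let $b_i$ be the $i$th column of $P^TX_0$. The site $z_i$ has weights proportional to the density of $\mathcal N(b_i,\tau^2M^2+w^2I)$. Riemann sums over period cells give $\mathbb E|z_i-b_i|^2\le2p\tau^2$.

Given $z_i$, the vector $P^Tx_i$ is Gaussian with covariance $w^2(I+O(w^2))$ and mean $z_i+O(w^2|z_i-b_i|)$. We can therefore write
$$P^TX=Z+wG'+E',\qquad\mathbb E\|E'\|_F^2\le Kw^4n,$$
where $G'$ is standard Gaussian and independent of $\big(Z,(I-UU^T)G\big)$. By Markov's inequality, with probability at least $0.8$ both (T1) and $\|E'\|_F\le Kw^2\sqrt n$ hold. Here $K_0$ depends only on $p$.

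The matrix $X'=(I-UU^T)X+UM^{-1}Z$ is independent of $G'$. Under (T1) we have $\|X-X'\|\le Kw\sqrt n$. So $X'$ has rank $d$, and its row-space projector $\Pi'$ satisfies $\|\Pi-\Pi'\|\le Kw$. Since $X\Pi^\perp=0$,
$$\|Z\Pi^\perp+wG'\Pi'^\perp\|_F\le Kw^2\sqrt n.$$

Given $X'$ of rank $d$, the variable $\|G'\Pi'^\perp\|_F^2$ is $\chi^2_{2q}$, and each column of $G'\Pi'^\perp$ is centered Gaussian with covariance at most $I$. Replace by zero the columns of $wG'\Pi'^\perp$ that are longer than $\eta s/4$. The change has expected squared norm at most $Knw^2e^{-c(s/w)^2}\le nw^4$. For large $K_1$ this gives (T2) outside a further event of probability $0.3$, and proves the claim. By (12),
$$\tfrac13v^q(1-\epsilon_s)^n\le\mathbb EN\le v^q(1+\epsilon_s)^n.\tag{13}$$

*Step 3: the second moment.* We divide the pairs $(P,Q)$ in $\mathbb EN^2$ into three types.

*Far pairs, with $\theta_1\ge\sqrt s$.* Drop the indicators and apply (12) twice. These pairs contribute at most $v^{2q}(1+\epsilon_s)^{2n}$.

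*Near pairs, with $\theta_p\le\sqrt{ws}$.* Fix $X$ and a typical $(P,Z)$. If $(Q,Z')$ is typical and $J=U^TQ$, then
$$\|Z'-J^TU^TX\|_F\le K\sqrt{wsn}.$$
Round the bounded $p\times p$ matrix $J$ to mesh $w$. This places $Z'$ in one of a number of Frobenius balls that does not depend on $n$. Each has radius $s\sqrt{\alpha n}$, where $\alpha=Kw/s=o(1)$. Such a ball contains at most
$$e^{\sqrt\alpha\,n}\Big(\sup_y\sum_{z\in\mathcal Z}e^{-|y-z|^2/(s^2\sqrt\alpha)}\Big)^n=e^{o(n)}$$
points of $\mathcal Z^n$, because at most one site is closer than $s/2$ to $y$.

By (4), (5), (T1) and (T2), each such $Z'$ satisfies
$$\varrho^{-n}\int_{\tilde S}F(Q,Z')\,d\mu(Q)\le\left(\frac{1+O(\eta+\tau)}{\Lambda_\lambda D(X_0)R}\right)^q\le\left(\frac v{1+\varepsilon/4}\right)^q.$$
Near pairs thus contribute at most $v^q\,\mathbb EN$.

*All other pairs.* Either Lemma 4(b) or Lemma 4(c) applies. After dropping the indicators, Lemma 4(a) bounds the contribution by $(K/L)^n$, with $K$ independent of $L$. We choose $L$ so large that this is at most $v_0^{2q}$.

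Altogether, $\mathbb EN^2\le3v^{2q}(1+\epsilon_s)^{2n}$. Since $\epsilon_s=o(w^4)$, the Cauchy–Schwarz inequality and (13) give
$$\mathbb P(N>0)\ge e^{-nw^4}.\tag{14}$$

*Step 4: concentration.* Let $\Psi(X)$ be the infimum of $\|P^TX-Z-E\|_F$ over $Z\in\mathcal Z^n$, $E\in\mathcal E$, and $P\in\mathbb R^{d\times p}$ within Frobenius distance $(2bK_0+1)w$ of $S$. It is a $2\tau$-Lipschitz function of $G$.

If $(P,Z)$ is typical, define $\hat P$ by $\hat P^TX=Z\Pi$. Then $\|\hat P-P\|_F\le2bK_0w$ and $\hat P^TX-Z=-Z\Pi^\perp$. Hence $N>0$ implies $\Psi\le K_1w^2\sqrt n$. By (14) and Gaussian concentration, $\mathbb E\Psi\le Kw^2\sqrt n$. A second application of concentration gives $\Psi<Kw^2\sqrt n$ with probability tending to one.

On that event, $P^TX=Z+E+E''$ for some allowed $P,Z,E$, with $\|E''\|_F\le Kw^2\sqrt n$. At most $Knw^4/s^2=o(nw^2)$ columns of $E''$ are longer than $\eta s/4$. Write $P=UM$, so that $U\in S^\tau$ and $M=I+O(w)$. Apply Lemma 1 to each class of $U^TX$, with the sites $M^{-1}\mathcal Z$. Since $(1-4\eta)(1+4\eta)^2>1+\eta$,
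$$V_\lambda(U)\le(1+\eta+o(1))R+Ks_\lambda^2e^{-(1+\eta)\lambda s_\lambda^2}.$$
By (2), the last term is $o(R)$. The proposition follows. ∎

## 5 The Maxima of WDA

We first combine Propositions 1 and 3 for a general numerator. Call $\Phi(X,P)\ge0$ *admissible* if, on $\{\|X\|\le2b\sqrt n\}\times\mathbb O$, it is bounded and Lipschitz for the distance $\|X-X'\|/\sqrt n+\|P-P'\|_F$, with constants independent of $n$ and $\lambda$. The function $B$ is admissible.

**Theorem 1.** *Suppose Assumption 1 holds and $\Phi$ is admissible. For all fixed $\varepsilon,K_*>0$ and $L\ge1$, the following statements hold eventually.*

*(a) Every $P$ with $V_\lambda(P)\le K_*/\Lambda_\lambda$ satisfies*
$$\frac{\Phi(X,P)\,e^{\operatorname{def}(P)}}{\Lambda_\lambda V_\lambda(P)}\le D(X)\|\Phi\|_q+\varepsilon.$$

*(b) We have $\min V_\lambda\ge c/\Lambda_\lambda$ and*
$$\Big|\max_{P\in\mathbb O}\frac{\Phi(X,P)}{\Lambda_\lambda V_\lambda(P)}-D(X)\|\Phi\|_q\Big|\le\varepsilon.$$

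*Proof.* Take $\varepsilon'$ small, and take $\tau\le\varepsilon'$ small enough for Proposition 3 with accuracy $\varepsilon'$. Condition on $X_0$. The function $\Phi_0=\Phi(X_0,\cdot)$ is then deterministic and differs uniformly from $\Phi(X,\cdot)$ by $O(\tau)$. Let $S_k=\{\Phi_0\ge k\varepsilon'\}$ for $k\ge0$. Only boundedly many of these sets are nonempty.

(a) The defect is bounded below. Proposition 1 with $S=\mathbb O$ therefore gives $\min V_\lambda\ge c/\Lambda_\lambda$, with $c$ independent of $\varepsilon'$.

Now apply Proposition 1 to every $S_k$ and to every $R$ in a geometric grid on $[c/\Lambda_\lambda,K_*/\Lambda_\lambda]$ of ratio at most $1+\varepsilon'$. For $P\in S_k\setminus S_{k+1}$ we obtain
$$\frac{e^{\operatorname{def}(P)}}{\Lambda_\lambda V_\lambda(P)}\le(1+2\varepsilon')D(X)\,\nu(S_k^\tau)^{1/q}.$$
On $S_k^\tau$ we have $\Phi(X,\cdot)\ge\Phi(X,P)-O(\varepsilon')$. Hence $\Phi(X,P)\,\nu(S_k^\tau)^{1/q}\le\|\Phi\|_q+O(\varepsilon')$, which proves (a).

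(b) For the upper bound, use (a) with $L$ so large that $\operatorname{def}\ge-\varepsilon'$, and with $K_*=1/\varepsilon'$. Projections with $V_\lambda>K_*/\Lambda_\lambda$ contribute only $O(\varepsilon')$.

For the lower bound, note that $\|\Phi_0\|_q^q\le\sum_k((k+1)\varepsilon')^q\nu(S_k)$. So some $k$ satisfies $(k+1)\varepsilon'v\ge\|\Phi_0\|_q-o(1)$, where $v=\nu(S_k)^{1/q}$. If $v<\varepsilon'$, then $\|\Phi\|_q=O(\varepsilon')$ and there is nothing to prove. Otherwise Proposition 3 gives $U\in S_k^\tau$ with
$$\frac{\Phi(X,U)}{\Lambda_\lambda V_\lambda(U)}\ge\frac{(k\varepsilon'-O(\tau))D(X_0)v}{1+\varepsilon'}\ge D(X)\|\Phi\|_q-O(\varepsilon').\qquad∎$$

We can now state the main result.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $\varepsilon,r\in(0,1)$ and $\alpha>0$. The following statements hold eventually.*

*(a) (Optimal value.)*
$$1-\varepsilon\le\frac{\max_{\mathbb O}f}{\Lambda_\lambda\,D(X)\,\|B\|_q}\le1+\varepsilon.$$

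*(b) (Densest packing.) Fix $L\ge L_0(\varepsilon)$. Every global maximizer $P_*$ has sites and blocks as in Section 4.2, and the sites of each class are $(1-\varepsilon)s_\lambda$-separated. For all but $\varepsilon n$ indices $i$:*

- *$|P_*^Tx_i-z_i|\le K_\varepsilon s_\lambda^{1/(1-\gamma)}$;*
- *the block of $i$ occupies at least $(1-\varepsilon)\delta_pL^p$ sites in its cube of side $Ls_\lambda$;*
- *the distribution of that block over its sites is within $\varepsilon$ of uniform in total variation.*

*(c) (Local maxima near any subspace.) Let $P_0\in\mathbb O$ be deterministic. Then $f(P_0)\le K\lambda$, while $f$ has a local maximizer $P$ with $\operatorname{dist}(P_0,P)\le r$ and $f(P)\ge c_r\Lambda_\lambda$.*

*(d) (Number of local maxima.) There are at least $e^{\alpha d}$ local maximizers whose mutual distances are at least $c_\alpha>0$.*

*Proof.* (a) Lemma 3 gives $B_\lambda=B+o(1)$ uniformly. Apply Theorem 1(b) with $\Phi=B$, and recall that $D(X)\|B\|_q$ is bounded away from zero.

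(b) By (a), $V_\lambda(P_*)\le K_*/\Lambda_\lambda$ for a constant $K_*$. The separation and the first item follow from the construction in Section 4.2, (6) and Markov's inequality.

Comparing (a) with Theorem 1(a) shows that $\operatorname{def}(P_*)\le\varepsilon'$ eventually, for any $\varepsilon'>0$. If a block occupies $k$ sites, its bracket in (7) equals
$$\log\frac{\delta_pL^p}{k}+\big(\log k-h(\mathcal B)\big).$$
The first term is at least $-\varepsilon_L$. The second is the relative entropy of the block with respect to the uniform distribution on its sites, and is nonnegative. Take $\varepsilon'$ and $\varepsilon_L$ small compared with $\varepsilon^3$. By Markov's inequality, both terms are at most $\varepsilon^2$ outside blocks of total size $\varepsilon n/3$. This gives the second item, and Pinsker's inequality gives the third.

(c) Suppose $\lambda V_\lambda(P_0)\le\beta/64$ for a small constant $\beta$. Apply Lemma 2 with $\kappa=1/8$, and truncate and round as in Section 4.2. At least half of the first class is then projected within $6\sqrt{\beta/\lambda}$ of a $\lambda^{-1/2}$-separated set. That set belongs to a finite family independent of $n$.

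Given $A$, each projected point lies in such a neighborhood independently, with probability at most $K\beta^{p/2}\le1/4$. Hoeffding's inequality and a union bound exclude this event. So $V_\lambda(P_0)\ge c/\lambda$ and $f(P_0)\le K\lambda$.

Next take $\Phi=B(P)\,(r/2-\|P-P_0\|_F)_+$. A plane rotation toward $\hat\xi$ through an angle of at most $r/8$ produces $P$ with $\|P-P_0\|_F\le r/4$ and $|P^T\hat\xi|\ge|\hat\xi|\sin(r/8)$. By (F2) and (F3), $\|\Phi\|_q$ is bounded away from zero. Theorem 1(b) yields $P_1$ with $\operatorname{dist}(P_0,P_1)\le r/2$ and $f(P_1)>c_r\Lambda_\lambda$.

Let $\mathcal U$ be the component of the open set $\{f>c_r\Lambda_\lambda\}$ that contains $P_1$. It is path connected, and $V_\lambda\le K/\Lambda_\lambda$ on it. By Proposition 2, all its points are within distance $s_\lambda$ of $P_1$. Since $f=c_r\Lambda_\lambda$ on its boundary, the maximum of $f$ over $\overline{\mathcal U}$ is attained in $\mathcal U$. This is the required local maximizer.

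(d) Considering only the first column of $Q$ gives $\nu\{Q:\operatorname{dist}(P,Q)\le3r\}\le(Kr)^{d-p}$. For small $r=r(\alpha)$, there are therefore at least $2e^{\alpha d}$ deterministic projections at mutual distance at least $3r$. The failure probability in (c) tends to zero uniformly in $P_0$. By Markov's inequality, eventually at least half of these projections have a local maximizer within distance $r$. ∎

## 6 Two Gaussian Classes

The factors $D(X)$ and $\|B\|_q$ do not depend on $\lambda$. For the standard model of discriminant analysis they can be evaluated.

**Theorem 3.** *Let $C=2$, and let the points of the two classes be independent with laws $\mathcal N(\pm\xi/2,I_d)$. Suppose $|\xi|=\Delta$ is fixed and $\Delta^2>4p(1-\gamma)$. Put $k=\gamma/(p(1-\gamma))$ and $t_*=1/(1+k)$. For every $\varepsilon>0$, eventually*
$$\left|\frac{\max f}{\Lambda_\lambda}-\frac{e^{-\gamma/(1-\gamma)}}{1-\gamma}(\Delta^2+4\gamma)\,t_*(1-t_*)^k\right|\le\varepsilon,$$
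*and every global maximizer $P_*$ satisfies*
$$\left|\frac{|P_*^T\xi|^2}{\Delta^2}-\frac{\Delta^2}{\Delta^2+4\gamma}\,t_*\right|\le\varepsilon.\tag{15}$$

*Proof.* The matrix $X$ is a rank-one perturbation of a standard Gaussian matrix. The Marchenko–Pastur law and (F1) give $D(X)\to e^{-\gamma/(1-\gamma)}/(1-\gamma)$. Also $|\hat\xi|^2\to\Delta_*^2:=\Delta^2+4\gamma$ and $\xi^T\hat\xi\to\Delta^2$.

We have $B(P)=|P^T\hat\xi|^2+B^0(P)$, where $B^0$ is the transport cost between the centered projected classes. For fixed $P$, the variable $B^0(P)$ is independent of $\hat\xi$, and its law does not depend on $P$. Its square root is $(2/\sqrt n)$-Lipschitz in the noise. The mean of this square root tends to zero, since both empirical measures converge to $\mathcal N(0,I_p)$. Hence
$$\mathbb P\big(\sqrt{B^0}\ge\sqrt y+o(1)\big)\le e^{-ny/8}\qquad(y\ge0).$$

Let $u_1,u_2$ be obtained by orthonormalizing $\hat\xi,\xi$. Put $Y=P^T[u_1,u_2]$, $t=|P^Tu_1|^2$ and $t'=|P^Tu_2|^2$. Under $\nu$, the density of $Y$ is $\det(I-Y^TY)^{(d-p-3)/2}$ times a normalizing constant of polynomial size [9]. Hadamard's inequality bounds the determinant by $(1-t)(1-t')$.

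Take expectations conditionally on $\hat\xi$, and apply Laplace's method and Markov's inequality. For any closed $J\subset[0,1]^2$, we find that $\log\|B\,\mathbf 1\{(t,t')\in J\}\|_q$ is asymptotically, in probability, at most
$$\sup_{(t,t')\in J,\ y\ge0}\Big\{\log(\Delta_*^2t+y)+k\log(1-t)+k\log(1-t')-\frac y{4p(1-\gamma)}\Big\}.$$
The expression in braces is concave. At $(t,t',y)=(t_*,0,0)$, its derivative in $t$ vanishes and its derivative in $t'$ is negative. Its derivative in $y$ is negative exactly when $\Delta^2>4p(1-\gamma)$. By strict concavity in $t$, this point is the unique maximizer.

Conversely, $B\ge|\hat\xi|^2t$, and $t$ has the law $\mathrm{Beta}(p/2,(d-p)/2)$. This gives the matching lower bound, so
$$\|B\|_q\to\Delta_*^2\,t_*(1-t_*)^k.$$
Theorem 2(a) now gives the optimal value.

Finally, let $\psi$ be a Lipschitz function of $|P^T\xi|^2$ with values in $[0,1]$. Choose it to vanish where the deviation in (15) is at most $\varepsilon/2$, and to equal 1 where it is at least $\varepsilon$. On its support, $(t,t')$ stays away from $(t_*,0)$. Thus $\|B\psi\|_q\le\|B\|_q-c$ with probability tending to one. Theorem 1(b), applied to $B\psi$ and to $B$, and Lemma 3 show that no global maximizer has $\psi=1$. ∎

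**Example 1.** For $p=1$, Theorem 3 reduces to
$$\max f\sim\frac{e\,(\Delta^2+4\gamma)}{4(1-\gamma)}\left(\frac{2\pi(1-\gamma)\,\lambda}{\gamma\log\lambda}\right)^{1/(1-\gamma)}.$$
The squared cosine between the maximizer and $\xi$ tends to $(1-\gamma)\Delta^2/(\Delta^2+4\gamma)$. This is exactly the classical value for LDA; see [19]. So the global maximizer retains as much signal as LDA, although it piles the training data onto an almost evenly spaced grid.

A large objective value alone guarantees much less. Apply Theorem 2(c) to $P_0=\xi/\Delta$ and to some $P_0\perp\xi$. It gives a local maximizer that retains at most a fraction $r^2$ of the squared signal. Its value exceeds that of the Bayes direction by a factor of at least $\lambda^{\gamma/(1-\gamma)-o(1)}$.

## 7 Conclusion and Future Works

**Conclusion.** Exact data piling in LDA requires about as many dimensions as data points. For large $\lambda$, WDA exhibits an approximate form of piling at every aspect ratio $\gamma\in(0,1)$. The entropic kernel sets a minimal distance between piles, and the maximizer fits as many piles as that distance permits. This is why the sphere packing constant enters the optimal value.

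The effect depends on the denominator being allowed to vanish. Adding $\epsilon I_d$ to the within-class matrix, as in experiments of [14, 18], replaces $V_\lambda$ by $V_\lambda+p\epsilon$. By Lemma 3, the objective then tends uniformly to $B/(p\epsilon)$. For large $\lambda$, this numerical safeguard changes the problem being solved.

**Future works.** Our limits are taken first in $n$ and then in $\lambda$, with equal class sizes. We have no finite-sample thresholds, and we do not claim that piling explains the experiments in [18]. It would be useful to know the sample sizes at which it becomes visible.

Proposition 2 is a statement of overlap gap type. It suggests that the packed projections are hard for local methods to reach, but we have not proved this. The largest objective value attainable by WDA-nepv, or by any polynomial-time method, remains to be determined.
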